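# Butterfly Factorizations of the Discrete Fourier Transform with Polylogarithmically Many Distinct Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The butterfly factors of the discrete Fourier transform (DFT) matrix of size $N=2^J$ are unique up to diagonal rescaling. This paper asks how few *distinct* numbers the factors can contain when the rescaling is chosen freely. The Cooley–Tukey factors contain $N$. Our main contribution is to prove that $O((\log N)^{1.31})$ are enough, while $0.29\log_2N$ are necessary. A simple hierarchical procedure already achieves $(\log_2N)^3$ for every $N\ge4$. The result is an exact radix-2 fast Fourier transform with the usual flow graph, whose twiddle factors are $N$-th roots of unity drawn from a table of polylogarithmic size. If a relative error $\varepsilon$ is allowed, the optimal number lies between $\Lambda/30$ and $O(\Lambda^{1.31})$, where $\Lambda=\min\{J,\log_2(J/\varepsilon)\}$. We also show that each individual factor can be limited to $O((\log N)^{0.7})$ distinct entries, but not to a bounded number.

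## 1. Introduction

A butterfly factorization of a matrix $\mathbf Z$ of size $N=2^J$ is an identity $\mathbf Z=\mathbf X_1\cdots\mathbf X_J$ in which

$$\operatorname{supp}(\mathbf X_\ell)\subseteq \mathbf I_{2^{\ell-1}}\otimes\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes\mathbf I_{N/2^\ell},\qquad 1\le\ell\le J. \tag{1.1}$$

The basic example is the matrix $\mathbf Z_N$ obtained by listing the columns of the DFT matrix in bit-reversed order. Its Cooley–Tukey factorization $\mathbf Z_N=\mathbf F_1\cdots\mathbf F_J$ is the radix-2 fast Fourier transform (FFT) [4].

Zheng, Riccietti and Gribonval [16, Theorem 3.10] proved that butterfly factors without zero rows or columns are determined by their product, up to diagonal rescaling. The butterfly factorizations of $\mathbf Z_N$ are therefore exactly the tuples

$$\mathbf X_\ell=\mathbf D_{\ell-1}^{-1}\mathbf F_\ell\mathbf D_\ell,\qquad \mathbf D_\ell\text{ invertible diagonal},\quad \mathbf D_0=\mathbf D_J=\mathbf I_N. \tag{1.2}$$

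For identification, these tuples are interchangeable. They nevertheless contain different numbers. Let $\mathcal A_\ell$ be the set of nonzero entries of $\mathbf X_\ell$, and call $\mathcal A:=\mathcal A_1\cup\dots\cup\mathcal A_J$ the *dictionary* of the factorization. In an FFT, this is the table of twiddle factors. In a compressed neural network, it is the codebook of shared weights [10]. How small can the dictionary be made?

To include approximate factorizations, define for $0\le\varepsilon\le1/2$

$$A(N,\varepsilon):=\min\bigl\{|\mathcal A| : (\mathbf X_\ell)\text{ satisfies (1.1)},\ \|\mathbf X_1\cdots\mathbf X_J-\mathbf Z_N\|_F\le\varepsilon\|\mathbf Z_N\|_F\bigr\}.$$

The factor $\mathbf F_1$ alone contains all $N$-th roots of unity. We show that this is exponentially more than necessary. There is an absolute constant $C$ such that

$$\frac{\Lambda}{30}\le A(N,\varepsilon)\le C\Lambda^{1.31},\qquad \Lambda:=\min\{J,\log_2(J/\varepsilon)\}, \tag{1.3}$$

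with $\Lambda=J$ when $\varepsilon=0$. The number of bits needed to address an optimal dictionary is thus determined asymptotically within a factor $1.31$. We do not determine the exact exponent in (1.3).

The construction uses one property of the DFT. Its phase is a sum of elementary terms, and a term of size $2^{-h-1}$ can be applied at any of $h$ consecutive places in the FFT. Small terms can therefore be collected, added together, and spread out again a few binary digits at a time.

### 1.1. Related work

**Rescaling butterfly factors.** Rescaling has been used to lower the operation count of the FFT [12], and to reduce the error of rounding butterfly factors to a prescribed floating-point format [9]. Haynal and Haynal [11] parametrize the twiddle factors of the FFT flow graph and search them for a minimal operation count. Garrido [8] describes FFT algorithms by assigning each elementary term of the phase to a stage. We start from that description. Our constructions leave this family, because they split sums of terms into digits.

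**Twiddle tables.** A table can be shortened by generating twiddle factors with additional multiplications [1]. No such operations are available in (1.1). The closest work to our question is [15], which minimizes the dictionary of the central twiddle layer of a number-theoretic transform under changes of index origins.

Rescaling a single layer has limited power. The layer of a split $N=RR'$, with $2\le R\le R'$, is the array $(\omega^{jk})_{j<R,\,k<R'}$, where $\omega$ is a primitive $N$-th root of unity. Bluestein's identity [3] rescales it to a function of $j+k$, which takes fewer than $R+R'$ values. However, the ratio of its first two rows takes $R'$ values after any rescaling, so the layer always contains at least $N^{1/4}$ numbers. To our knowledge, no bound on $A(N,0)$ below a fixed power of $N$ was known.

**Approximate transforms.** Coppersmith [5] observed that the smallest terms of the phase can be dropped. This gives $A(N,\varepsilon)=O(J/\varepsilon)$. We use his truncation, and then reduce the size of the dictionary exponentially.

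**Scheduling.** Serving the $h$-th item once in every $h$ consecutive slots is the problem behind harmonic broadcasting [13] and windows scheduling [2]. The harmonic sums in section 3 come from there, and Theorem 4.3 is an analogue of the harmonic lower bound [6]. Grouping the terms of a product into dyadic blocks is standard in on-line multiplication [7, 14].

### 1.2. Summary

This paper makes three contributions.

1. Theorem 3.1 gives an explicit factorization of $\mathbf Z_N$ with at most $J^3$ distinct nonzero entries.
2. Theorem 3.2 lowers this number to $O(J^{1.31})$. It also gives a factorization with $O(J^{0.7})$ distinct entries per factor. Corollary 3.3 covers every accuracy $\varepsilon$.
3. Theorems 4.1 and 4.3 give lower bounds that hold for arbitrary complex factors.

Section 2 translates the problem into one about phases. Section 3 contains the constructions, section 4 the lower bounds, and section 5 some open questions. Two proofs are placed in the appendices.

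**Notations.** Throughout, $J\ge2$, $[n]:=\{1,\dots,n\}$, and $\log$ is the logarithm in base 2. An *interval* is a nonempty set of consecutive integers. For a power of two $w$, the *dyadic block* of length $w$ and number $j\ge0$ is $\{jw+1,\dots,(j+1)w\}$. We write $\chi(t):=\exp(-2\pi\mathrm it)$, and $\mu_R$ for the group of $R$-th roots of unity. The entrywise product is $\odot$, and the spectral norm is $\|\cdot\|_2$. Rows and columns are indexed by binary words, most significant bit first. An entry of $\mathbf X_\ell$ is *allowed* if it lies in the support on the right of (1.1).

## 2. Butterfly factorizations as decompositions of the phase

The allowed entries of $\mathbf X_\ell$ are those whose row and column agree outside bit $\ell$. Hence only one sequence of intermediate indices contributes to each entry of the product:

$$(\mathbf X_1\cdots\mathbf X_J)[y,x]=\prod_{\ell=1}^J\mathbf X_\ell\langle y,x\rangle, \tag{2.1}$$

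where

$$\mathbf X_\ell\langle y,x\rangle:=\mathbf X_\ell[\,x_1\dots x_{\ell-1}y_\ell\dots y_J,\ x_1\dots x_\ell y_{\ell+1}\dots y_J\,].$$

The same reasoning applies to the partial product $\mathbf X_I$ of the factors indexed by an interval $I$. Up to a simultaneous permutation of rows and columns, it is block diagonal, with one block of size $2^{|I|}$ for each value of the bits outside $I$. Each entry of a block is a product of one allowed entry from each $\mathbf X_\ell$, $\ell\in I$.

**Example 2.1 (Cooley–Tukey factors).** We have $\mathbf Z_N[y,x]=\chi(kn/N)$ with $k=\sum_qy_q2^{J-q}$ and $n=\sum_px_p2^{p-1}$. Discarding integer terms gives

$$\mathbf Z_N[y,x]=\chi(f(y,x)),\qquad f(y,x):=\sum_{1\le p\le q\le J}x_py_q\,2^{p-q-1}.$$

The Cooley–Tukey factors are given by $\mathbf F_\ell\langle y,x\rangle=\chi\bigl(\sum_{q\ge\ell}x_\ell y_q2^{\ell-q-1}\bigr)$. In a block of $\mathbf F_I$, the terms with $q$ beyond $I$ depend only on the column. Each such block is therefore $\mathbf Z_{2^{|I|}}$ multiplied on the right by a diagonal unitary matrix.

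We call $\ell\in[J-1]$ a *cut*, and think of it as lying between factors $\ell$ and $\ell+1$. To an interval of cuts $K=\{p,\dots,r\}$ we attach the *term*

$$\theta_K:=x_py_{r+1}\,2^{-|K|-1}.$$

Then $f=\frac12\sum_px_py_p+\sum_K\theta_K$.

**Definition 2.2 (Visibility).** A function of $(y,x)$ is *visible from* the interval of cuts $\{p,\dots,r\}$ if it depends only on $x_1,\dots,x_p$ and $y_{r+1},\dots,y_J$.

The term $\theta_K$ is visible from $K$. A function visible from $K$ is visible from every subinterval of $K$. Sums of functions visible from $K$ are visible from $K$, and so are the digits of these sums.

**Definition 2.3 (Twiddle system).** Let $1\le H\le J-1$. A *twiddle system of range $H$* is a tuple of real functions $(t_1,\dots,t_{J-1})$ such that $t_\ell$ is visible from $\{\ell\}$ and

$$\sum_\ell t_\ell=\sum_{|K|\le H}\theta_K.$$

Its *factors* are

$$\mathbf X_\ell:=\left(\mathbf I_{2^{\ell-1}}\otimes\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes\mathbf I_{N/2^\ell}\right)\mathbf T_\ell. \tag{2.2}$$

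Here $\mathbf T_\ell$ is diagonal, with entry $\chi(t_\ell)$ at index $x_1\dots x_\ell y_{\ell+1}\dots y_J$, and $t_J:=0$.

**Lemma 2.4.** *The product of the factors of a twiddle system of range $H$ differs from $\mathbf Z_N$ by at most $\pi J2^{-H}$ in each entry. It equals $\mathbf Z_N$ if $H=J-1$.*

*Proof.* We have $\mathbf X_\ell\langle y,x\rangle=\chi(x_\ell y_\ell/2+t_\ell)$. By (2.1), the product has entries $\chi(f-\sum_{|K|>H}\theta_K)$. The omitted sum is empty if $H=J-1$. In general it is at most $\sum_{h>H}J2^{-h-1}=J2^{-H-1}$, and $\chi$ is $2\pi$-Lipschitz. ∎

## 3. Hierarchical construction of small dictionaries

By Lemma 2.4, we need twiddle systems that take few values modulo 1.

### 3.1. Hierarchical distribution of digits

The first method gives an accumulator $\alpha_I$ to each dyadic block $I$ of cuts. A block hands two low-order bits of its accumulator to each of its cuts, and passes the high-order part to its left half. All the quantities below are functions of $(y,x)$.

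**Algorithm 3.1.** The input is a range $H$. Let $W$ be the smallest power of two with $4W-2\ge H$.

1. Set $t_\ell\leftarrow0$ for every cut, and $\alpha_I\leftarrow0$ for every dyadic block $I\subseteq[J-1]$.
2. For each interval of cuts $K$ with $|K|\le H$, let $w$ be the power of two with $2w-1\le|K|\le4w-2$. Add $\theta_K$ to the accumulator of the leftmost dyadic block of length $w$ contained in $K$.
3. For $w=W,W/2,\dots,2$, and for each dyadic block $I=\{l+1,\dots,l+w\}\subseteq[J-1]$, write
$$\alpha_I=u\,2^{-(2w-1)}+\sum_{j=0}^{w-1}d_j\,4^j\,2^{-(4w-1)},\qquad u\in\mathbb Z,\quad d_j\in\{0,1,2,3\}. \tag{3.1}$$
Add $u2^{-(2w-1)}$ to the accumulator of the left half of $I$. For each $j$, add $d_j4^j2^{-(4w-1)}$ to $t_{l+1+j}$. Set $\alpha_I\leftarrow0$.
4. For each cut $\ell$, move the content of $\alpha_{\{\ell\}}$ to $t_\ell$. Return $(t_\ell)$.

### 3.2. Size of the dictionary

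**Theorem 3.1.** *Algorithm 3.1 returns a twiddle system of range $H$ whose factors satisfy*

$$|\mathcal A_\ell|\le8W^2\quad\text{for all }\ell,\qquad|\mathcal A|\le8W^3\le(H+1)^3.$$

*In particular, $A(N,0)\le(\log N)^3$.*

For exact factorizations, Theorem 3.1 gives the following bounds.

| $N$ | Cooley–Tukey dictionary | New dictionary | Per factor |
|---|---|---|---|
| $2^{15}$ | $32\,768$ | $\le512$ | $\le128$ |
| $2^{31}$ | $\approx2.1\times10^{9}$ | $\le4096$ | $\le512$ |
| $2^{63}$ | $\approx9.2\times10^{18}$ | $\le32\,768$ | $\le2048$ |

A finer schedule, in which each cut receives one long digit, improves the exponents. Define

$$a_*:=\frac1{1-e^{-1/\ln2}}=1.309\ldots$$

**Theorem 3.2.** *Let $a>a_*$ and $\gamma>\ln2$. There are constants $C_a$ and $C_\gamma$ such that, for all $J$ and all $1\le H\le J-1$:*

*(i) some twiddle system of range $H$ has $|\mathcal A|\le C_aH^a$;*

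*(ii) some twiddle system of range $H$ has $|\mathcal A_\ell|\le C_\gamma H^\gamma$ for every $\ell$.*

**Corollary 3.3.** *For each $a>a_*$ we have $A(N,\varepsilon)=O(\Lambda^a)$, uniformly in $N$ and $\varepsilon\in[0,1/2]$.*

*Proof.* Take $H=\min\{J-1,\lceil\log(\pi J/\varepsilon)\rceil\}$, with $H=J-1$ if $\varepsilon=0$. By Lemma 2.4, every entry has error at most $\varepsilon$, and the entries of $\mathbf Z_N$ have modulus one. Since $H\le\Lambda+3$ and $\Lambda\ge2$, the claim follows from Theorem 3.2(i). ∎

**Remark 3.4.** Both constructions only add terms and extract groups of binary digits, so each $t_\ell$ is a multiple of $1/N$. Replacing $\chi(t)$ by $\omega^{Nt}$ gives the same exact factorizations over any commutative ring with an element $\omega$ such that $\omega^{N/2}=-1$. This includes number-theoretic transforms.

### 3.3. Complexity bounds

Applying the factors (2.2) to a vector takes $NJ$ additions and subtractions, as in the Cooley–Tukey algorithm, and each $\mathbf X_\ell/\sqrt2$ is unitary. It takes at most $N(J-1)$ multiplications, about twice the radix-2 count. The dictionary index of each twiddle factor can be stored, or computed from its position in a number of bit operations polynomial in $J$.

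The gain thus concerns the number of distinct constants, and we claim no reduction in running time. The constants in Theorem 3.2 are very large near the limiting exponents, so Theorem 3.1 is the relevant bound at usual sizes.

### 3.4. Proof of the explicit bound (Theorem 3.1)

The ranges $[2w-1,4w-2]$ partition the positive integers, and an interval of length at least $2w-1$ contains a dyadic block of length $w$. Step 2 is therefore well defined. It uses only lengths $w\le W$.

After step 2, the following properties hold.

- (a) The sum of all $\alpha_I$ and all $t_\ell$ is $\sum_{|K|\le H}\theta_K$.
- (b) Each $\alpha_I$ is visible from $I$, and each $t_\ell$ is visible from $\{\ell\}$.
- (c) Each $\alpha_I$ is an integer multiple of $2^{-(4|I|-1)}$.

Property (c) holds because a term assigned to $I$ has $|K|+1\le4|I|-1$. It guarantees that the expansion (3.1) exists and is unique.

Steps 3 and 4 preserve (a). They preserve (b), since functions of $\alpha_I$ are sent only to subintervals of $I$. They preserve (c), since $2w-1=4(w/2)-1$. At the end all accumulators vanish, so the output is a twiddle system of range $H$.

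By (c), step 4 adds a multiple of $1/8$ to $t_\ell$. Modulo 1, the phase $x_\ell y_\ell/2+t_\ell$ therefore has the form

$$\frac d8+\sum_{w\in\{2,4,\dots,W\}}\delta_w\,4^{(\ell-1)\bmod w}\,2^{-(4w-1)},\qquad d\in\{0,\dots,7\},\quad\delta_w\in\{0,\dots,3\}.$$

There are at most $8\cdot4^{\log W}=8W^2$ such numbers. Their set depends only on $\ell$ modulo $W$, so $|\mathcal A|\le8W^3$. Finally, the minimality of $W$ gives $2W\le H+1$. ∎

### 3.5. Proof of the refined bounds (Theorem 3.2)

We first allow arbitrary digit lengths $b_i$, where $i$ indexes the scale. For an integer $m\ge2$, set

$$\sigma_m:=\sum_{k=m}^{2m-1}\frac1{k-1}.$$

This quantity tends to $\ln2$ as $m\to\infty$.

**Lemma 3.5.** *Let $2\le H\le J-1$ and $s:=\lceil\log H\rceil$. Let $m\ge2$, $i_0\ge0$ and $b_0,\dots,b_{s-1}\ge1$ be integers such that*

$$\sigma_m\sum_{i=0}^{s-1}\frac1{b_i}+\sum_{i\ge i_0}\frac{m(i+m+2)}{2^i}\le1. \tag{3.2}$$

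*Put $h_0:=m2^{i_0}$. Then some twiddle system of range $H$ satisfies*

$$|\mathcal A_\ell|\le2^{h_0+\max_ib_i}\quad\text{for all }\ell,\qquad|\mathcal A|\le4m\,2^{h_0}\sum_{i=0}^{s-1}2^{i+b_i}.$$

*Proof.* Assign each term with $|K|\le H$ and $|K|<h_0$ to the leftmost cut of $K$. These *short* terms contribute a multiple of $2^{-h_0}$ to each $t_\ell$. We treat the other terms in four steps.

*Step 1: forming packets.* Suppose that $h:=|K|$ satisfies $h_0\le h\le H$. There are unique integers $i,k$ with

$$m\le k<2m,\qquad k2^i\le h<(k+1)2^i,$$

and they satisfy $i_0\le i\le s-1$. Put

$$g:=\left\lceil\frac{2^i}{k-1}\right\rceil,\qquad c:=\left\lfloor\frac{h-k2^i}{g}\right\rfloor\in\{0,\dots,k-2\}.$$

The interval $K$ contains $k-1$ consecutive dyadic blocks of length $2^i$. It therefore contains one whose number is congruent to $c$ modulo $k-1$. Let $I$ be the leftmost such block, and assign $\theta_K$ to the pair $(I,k)$.

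The sum of the terms assigned to $(I,k)$ is its *packet*. It is visible from $I$.

*Step 2: cutting packets into digits.* The pair $(I,k)$ determines $c$. All terms in its packet thus have lengths in $[h_1,h_1+g)$, where $h_1:=k2^i+cg$. For each length $h$, at most $h$ intervals contain $I$, and the lengths that occur are less than $m2^{i+1}$. The packet is therefore $2^{-(h_1+g)}$ times a nonnegative integer less than

$$m2^{i+1}\cdot2^g\le2^{g+i+m}.$$

Write this integer in base $2^{b_i}$. The packet becomes a sum of $\lceil(g+i+m)/b_i\rceil$ *pieces*, each visible from $I$. Each piece has the form $d\,2^{-r}$, where $d\in\{0,\dots,2^{b_i}-1\}$ and the integer $r$ does not depend on $(y,x)$. Since $g\le2^i$, we have $r\le h_1+g<4m2^i$.

Sum over $k$, counting zero pieces too. Every block of length $2^i$ has the same number $n_i$ of pieces, and

$$n_i\le\frac{\sigma_m2^i}{b_i}+m(i+m+2).$$

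By (3.2), $\sum_{i=i_0}^{s-1}n_i2^{-i}\le1$.

*Step 3: placing the pieces.* Process the blocks by increasing length, and give each piece its own unused cut inside its block. When a block of length $2^i$ is reached, the number of its cuts already in use is

$$\sum_{i'=i_0}^{i-1}n_{i'}2^{i-i'}\le2^i-n_i.$$

So its pieces fit. Let $t_\ell$ be the sum of the short terms assigned to $\ell$ and of the piece placed at $\ell$, if there is one. This is a twiddle system of range $H$.

*Step 4: counting values.* The phase $x_\ell y_\ell/2+t_\ell$ is a multiple of $2^{-h_0}$ plus at most one piece. This gives the bound on $|\mathcal A_\ell|$. Pieces with $r\le0$ are integers, so all the pieces of scale $i$ together take at most $4m2^i\cdot2^{b_i}$ values modulo 1, including zero. This gives the bound on $|\mathcal A|$. ∎

*Proof of Theorem 3.2.* Theorem 3.1 covers $H=1$, so let $H\ge2$.

For (i), fix $a'\in(a_*,a)$ and take $b_i:=\lceil a's\rceil-i$. Then

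$$\sum_{i=0}^{s-1}\frac1{b_i}\le\int_0^s\frac{du}{a's-u}=\ln\frac{a'}{a'-1}<\frac1{\ln2},$$

where the last inequality is equivalent to $a'>a_*$. Choose $m$ with $\sigma_m\ln\frac{a'}{a'-1}<1$, and then $i_0$ large enough for (3.2). These choices depend only on $a'$. Lemma 3.5 gives $|\mathcal A|=O(s2^{a's})=O(H^a)$.

For (ii), take $b_i:=\lceil\gamma s\rceil$, so that $\sum_i1/b_i\le1/\gamma<1/\ln2$. Choose $m$ and $i_0$ in the same way. Lemma 3.5 gives $|\mathcal A_\ell|=O(2^{\gamma s})=O(H^\gamma)$. ∎

## 4. Lower bounds

In this section the factors are arbitrary complex matrices satisfying (1.1). They need not come from a twiddle system.

### 4.1. The whole dictionary

**Theorem 4.1.** *We have $A(N,0)\ge1+0.29J$. For every $\varepsilon\in[0,1/2]$, we have $A(N,\varepsilon)\ge\Lambda/30$.*

In particular, no dictionary of bounded size approximates the DFT of every size, even with relative error $1/2$. The reason is that a small dictionary loses some correlation with the DFT in every window of consecutive factors, and these losses multiply. The loss in one window is given by the next lemma, proved in Appendix A.

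**Lemma 4.2.** *Let $R\ge4$ be a power of two. Let $\mathbf E$ be an $R\times R$ matrix whose entries have modulus one and take at most $\sqrt{R/2}$ values. Then $\|\mathbf E\odot\overline{\mathbf Z_R}\|_2^2\le R^2-1$.*

*Proof of Theorem 4.1.* Let $A$ be the size of the dictionary.

Suppose first that the factorization is exact. By (2.1), each of the $N$ distinct entries of $\mathbf Z_N$ is a product of $J$ elements of $\mathcal A$. Counting multisets and using the binomial theorem gives

$$2^J\le\binom{A-1+J}{J}\le(5/4)^J\,5^{A-1}.$$

Hence $A-1\ge J\ln(8/5)/\ln5\ge0.29J$.

Now suppose that the relative error is at most $\varepsilon$. Replace each nonzero entry $z$ of each factor by $z/|z|$, and each allowed entry equal to zero by one of these values. The dictionary does not grow.

By (2.1), each nonzero entry of the product moves to the nearest point of the unit circle, so its error at most doubles. A zero entry had error 1 and now has error at most 2. Write $\mathbf X_\ell$ for the new factors and $\mathbf B$ for their product. Then $\|\mathbf B-\mathbf Z_N\|_F\le2\varepsilon N$, and expanding the square gives

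$$\operatorname{Re}\sum_{y,x}(\mathbf B\odot\overline{\mathbf Z_N})[y,x]\ge(1-2\varepsilon^2)N^2.$$

Put $\mathbf G_\ell:=\mathbf X_\ell\odot\overline{\mathbf F_\ell}$. By (2.1), $\mathbf G_1\cdots\mathbf G_J=\mathbf B\odot\overline{\mathbf Z_N}$. Testing this matrix on the all-ones vector shows that

$$\|\mathbf G_1\cdots\mathbf G_J\|_2\ge(1-2\varepsilon^2)N. \tag{4.1}$$

Let $L:=10A$ and $R:=2^L$. If $L>J$, then $A>J/10$ and we are done. Otherwise, choose $M:=\lfloor J/L\rfloor\ge J/(2L)$ disjoint intervals $I\subseteq[J]$ of length $L$. The number of values in a block $\mathbf E$ of $\mathbf X_I$ is at most

$$\binom{A-1+L}{L}=\frac1{11}\binom{11A}{A}\le\frac{(11e)^A}{11}\le\frac{\sqrt R}{11}.$$

By Example 2.1, the corresponding block of $\mathbf G_I$ is $\mathbf E\odot\overline{\mathbf Z_R}$ times a diagonal unitary matrix. Lemma 4.2 gives $\|\mathbf G_I\|_2\le2^L(1-4^{-L})^{1/2}$. Each remaining factor has $\|\mathbf G_\ell\|_2\le2$. With (4.1), this yields

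$$1-2\varepsilon^2\le(1-4^{-L})^{M/2}\le\exp(-M4^{-L}/2).$$

Since $-\ln(1-u)\le2u$ on $[0,1/2]$, we get $M4^{-L}\le8\varepsilon^2$. Thus $\varepsilon>0$ and

$$J/\varepsilon^2\le16L\,4^L\le8^L,$$

where the last step uses $L\ge10$. Therefore $30A=3L\ge\log(J/\varepsilon)$. ∎

### 4.2. The dictionary of a single factor

The counting argument above would allow each factor to have a bounded number of entries, with different entries for different factors. Identifiability rules this out, because it constrains every window of factors separately.

**Theorem 4.3.** *Let $s:=\lfloor\log J\rfloor$. Every exact butterfly factorization of $\mathbf Z_N$ satisfies*

$$\frac1{2^s}\sum_{\ell=1}^{2^s}|\mathcal A_\ell|\ge\frac{s}{2\log(4s+1)}.$$

*Proof.* For an interval $I\subseteq[J]$ and an integer $k\ge0$, define

$$P(I,k):=\Bigl\{\prod_{\ell\in I}\prod_{z\in\mathcal A_\ell}z^{n_{\ell,z}} : n_{\ell,z}\in\mathbb Z,\ |n_{\ell,z}|\le k\Bigr\}\subset\mathbb C^*.$$

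Let $\nu(I,k)$ be the number of cosets of $\mu_{2^{|I|}}$ that meet $P(I,k)$.

By (1.2) and Example 2.1, each block $\mathbf E$ of $\mathbf X_I$ is $\mathbf Z_{2^{|I|}}$ with rescaled rows and columns. Rescaling does not change the cross-ratios

$$\frac{\mathbf E[y,x]\,\mathbf E[y',x']}{\mathbf E[y,x']\,\mathbf E[y',x]}.$$

The cross-ratios of $\mathbf Z_{2^{|I|}}$ include all its entries, since its first row and column consist of ones. Hence $\mu_{2^{|I|}}\subseteq P(I,2)$.

If $I$ is a dyadic block with halves $I'$ and $I''$, it follows that

$$P(I,k)\,\mu_{2^{|I|}}\subseteq P(I,k+2)=P(I',k+2)\,P(I'',k+2).$$

Counting cosets of $\mu_{2^{|I|/2}}$ on both sides gives

$$2^{|I|/2}\,\nu(I,k)\le\nu(I',k+2)\,\nu(I'',k+2).$$

Start from $\nu([2^s],0)=1$ and halve all blocks $s$ times. Each round contributes a factor $2^{2^{s-1}}$, so

$$2^{s2^{s-1}}\le\prod_{\ell=1}^{2^s}\nu(\{\ell\},2s)\le\prod_{\ell=1}^{2^s}(4s+1)^{|\mathcal A_\ell|}.$$

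Taking logarithms ends the proof. ∎

### 4.3. Other butterfly matrices

Small dictionaries do not follow merely from the entries of $\mathbf Z_N$ being roots of unity. The following statement is proved in Appendix B.

**Proposition 4.4.** *Among the $N\times N$ matrices with entries in $\mu_N$ that admit a butterfly factorization, the proportion admitting one with $|\mathcal A|\le\sqrt N$ is at most $N^{\sqrt N-N}$.*

## 5. Conclusion

Within the single rescaling class of butterfly factorizations of the DFT, the dictionary can be reduced from $N$ elements to $(\log N)^{\Theta(1)}$, and no further. At any fixed accuracy $\varepsilon\in(0,1/2]$, the optimal size is $(\log\log N)^{\Theta(1)}$. Three questions remain open.

**The exact exponent.** The constant $a_*$ comes from the schedule of Lemma 3.5, and we do not claim that it is optimal. We do not know whether $A(N,0)=O(\log N)$.

**Individual factors.** The smallest possible value of $\max_\ell|\mathcal A_\ell|$ in an exact factorization lies between $\Omega(\log J/\log\log J)$ and $J^{\ln2+o(1)}$. This gap is much wider than the one in (1.3).

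**Computing a good rescaling.** The hierarchical algorithm of [16] returns one representative of the rescaling class of a butterfly matrix. An efficient method for finding a representative with a nearly minimal dictionary would give lossless weight sharing for general butterfly layers.

## References

[1] D. H. Bailey, *FFTs in external or hierarchical memory*, J. Supercomputing, 4 (1990).

[2] A. Bar-Noy and R. E. Ladner, *Windows scheduling problems for broadcast systems*, SIAM J. Comput., 32 (2003).

[3] L. Bluestein, *A linear filtering approach to the computation of discrete Fourier transform*, IEEE Trans. Audio Electroacoust., 18 (1970).

[4] J. W. Cooley and J. W. Tukey, *An algorithm for the machine calculation of complex Fourier series*, Math. Comp., 19 (1965).

[5] D. Coppersmith, *An approximate Fourier transform useful in quantum factoring*, IBM Research Report RC 19642, 1994.

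[6] L. Engebretsen and M. Sudan, *Harmonic broadcasting is bandwidth-optimal assuming constant bit rate*, Networks, 47 (2006).

[7] M. J. Fischer and L. J. Stockmeyer, *Fast on-line integer multiplication*, J. Comput. System Sci., 9 (1974).

[8] M. Garrido, *A new representation of FFT algorithms using triangular matrices*, IEEE Trans. Circuits Syst. I, 63 (2016).

[9] R. Gribonval, T. Mary, and E. Riccietti, *Optimal quantization of rank-one matrices in floating-point arithmetic, with applications to butterfly factorizations*, preprint, 2023.

[10] S. Han, H. Mao, and W. J. Dally, *Deep compression: Compressing deep neural networks with pruning, trained quantization and Huffman coding*, ICLR, 2016.

[11] S. Haynal and H. Haynal, *Generating and searching families of FFT algorithms*, arXiv:1103.5740, 2011.

[12] S. G. Johnson and M. Frigo, *A modified split-radix FFT with fewer arithmetic operations*, IEEE Trans. Signal Process., 55 (2007).

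[13] L.-S. Juhn and L.-M. Tseng, *Harmonic broadcasting for video-on-demand service*, IEEE Trans. Broadcasting, 43 (1997).

[14] J. van der Hoeven, *Relax, but don't be too lazy*, J. Symbolic Comput., 34 (2002).

[15] *Minimum central twiddle dictionaries for vector and streaming NTTs*, preprint, arXiv:2612.40350.

[16] L. Zheng, E. Riccietti, and R. Gribonval, *Efficient identification of butterfly sparse matrix factorizations*, SIAM J. Math. Data Sci., 5 (2023); arXiv:2110.01230.

## Appendix A. Proof of Lemma 4.2

Label rows by $k$ and columns by $n$ as in Example 2.1, so that $\mathbf Z_R[k,n]=\chi(kn/R)$. Put $\mathbf C:=\mathbf E\odot\overline{\mathbf Z_R}$. If $k-k'$ is odd, then

$$(\mathbf C\mathbf C^*)[k,k']=\sum_{n=0}^{R-1}c_n\zeta^n,\qquad c_n:=\mathbf E[k,n]\,\overline{\mathbf E[k',n]},$$

where $\zeta$ is a primitive $R$-th root of unity.

The coefficients $c_n$ take at most $R/2$ values. We can therefore form $R/4$ disjoint pairs $\{n,n'\}$ with $c_n=c_{n'}$. Each pair contributes a number of modulus

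$$|\zeta^n+\zeta^{n'}|\le2\cos(\pi/R)\le2-8/R^2.$$

Hence $|(\mathbf C\mathbf C^*)[k,k']|\le R-2/R$.

This bound holds for half of the entries in each row of $\mathbf C\mathbf C^*$, and the other entries have modulus at most $R$. Every absolute row sum is thus at most $R^2-1$. So is the largest eigenvalue, which equals $\|\mathbf C\|_2^2$. ∎

## Appendix B. Proof of Proposition 4.4

There are $N^{2NJ}$ tuples of factors whose allowed entries all lie in $\mu_N$. By [16, Theorem 3.10], two such tuples with the same product differ by diagonal rescalings $\mathbf D_1,\dots,\mathbf D_{J-1}$. By induction on $\ell$, the diagonal entries of $\mathbf D_\ell$ lie in $\mu_N$. Each product thus comes from at most $N^{N(J-1)}$ tuples, so there are at least $N^{N(J+1)}$ distinct products.

Now put $A:=\lfloor\sqrt N\rfloor$. In a butterfly factorization of a matrix without zeros, all allowed entries are nonzero, by (2.1). A factorization with $|\mathcal A|\le A$ is therefore described by a labelling of the $2NJ$ allowed entries with $A$ labels, together with a nonzero value for each label. There are at most $A^{2NJ}\le N^{NJ}$ labellings.

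For a fixed labelling, (2.1) shows that the possible products form the image of $(\mathbb C^*)^A$ under a monomial map. Under entrywise multiplication, this image is an algebraic torus of dimension at most $A$. It has at most $N^A$ elements of order dividing $N$.

At most $N^{NJ+\sqrt N}$ matrices with entries in $\mu_N$ are obtained in this way. Dividing by $N^{N(J+1)}$ gives the claim. ∎
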